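# The bisection method in higher dimensions with little memory

Claude

*Autonomous unpublished manuscript*

Must a bisection method in several variables store its brackets? We show that it need not. Given a tolerance ε and any δ > 0, a deterministic algorithm using membership tests alone writes out nested brackets for the global minima of a Lipschitz function. The brackets are unions of similar simplexes, and their variation halves until it is at most ε. In fixed dimension the working memory is O(log^{1+δ}(1/ε)) bits. Over a convex body the number of tests is within a constant factor, depending on δ, of the best bound known with unlimited memory. That bound is optimal for each function whose slope is strictly below the assumed one, and the memory exponent cannot be less than 1.

*Key words:* Bisection, simplex, global optimisation, branch and bound, space complexity.

## Introduction

Ordinary bisection converges linearly, makes the fewest tests possible, and remembers one interval. Wood [14] carried the first property into higher dimensions. His brackets are unions of simplexes, their variation falls by the factor n/(n+1) at each iteration, and their intersection is the set of global minima.

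The second property has since been recovered. Let f have least value f\* on a convex body K ⊂ ℝⁿ, and put

$$J(\varepsilon)=\int_K\frac{dy}{(f(y)-f^*+\varepsilon)^n}.$$

Bachoc, Cesari and Gerchinovitz [1] showed that O(J(ε)) evaluations suffice to certify f\* to within ε. Zhao [16] showed that this order is necessary when the slope of f is strictly below the assumed Lipschitz constant.

These algorithms lose the third property, since their lists can reach length of order ε⁻ⁿ. Restarting a depth-first search removes the list, but can multiply the number of tests by log(1/ε).

Our purpose is to avoid both losses. Theorem 5.1 gives Wood's conclusions with the factor 1/2, from membership tests alone, and without his Assumption 4.1. For ε given in advance and K a convex body, it does so with O(J(ε)) tests while storing O(log^δ(1/ε)) boxes, for any fixed δ > 0. The halving and the bound on tests come from a standard subdivision. What is new is that they can be had in this memory. Table 1 gives a comparison.

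**Table 1.** Cost of accuracy ε, for a fixed dimension, cone and convex domain

| Method | Tests or evaluations | Simplexes or boxes stored |
|---|---|---|
| Wood [14] | up to (n+1)^j at iteration j | order ε⁻ⁿ or more in the worst case |
| Best-first search [1] | O(J(ε)) | order ε⁻ⁿ in the worst case |
| Restarted depth-first search [9, 11] | O(J(ε) log(1/ε)) | O(1) |
| This paper | O(J(ε)) | O(log^δ(1/ε)) |

Section 1 explains the idea. The problem is set in Section 2 and the algorithm in Section 3. The iterative step is analysed in Section 4, and the main theorem is proved in Section 5. Lower bounds and examples occupy Sections 6 and 7, and related work is discussed in Section 8.

## 1. Bisection reviewed: Searching on the level

One way to find f\* is to bisect on its value. To decide whether f\* > t, we search depth-first through those parts of the domain which cannot be excluded at level t. This needs almost no memory, but each binary digit of f\* may cost a complete search.

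We shall cut the search into pieces and base each decision on only three of them. Such a decision is cheap but may be wrong, so the bisection is allowed to retreat to a larger interval. Every move away from the level sought turns out to do useful work: it either finishes three pieces for good, or divides a large piece in a balanced way. Neither can happen often, so the bisection makes few wrong moves.

## 2. Higher dimensions: The problem

Let n ≥ 1, and let Σ ⊂ ℝⁿ be a compact convex set with the origin in its interior. Write ‖w‖ = min{s ≥ 0 : w ∈ sΣ} for its gauge, which need not be symmetric. The ordering cone is

$$\nabla=\{(w,s)\in\mathbb R^n\times\mathbb R:\ \|w\|\le s\}.$$

The *standard simplex* with apex (z, s) and height H is

$$\{(y,t):\ s+\|y-z\|\le t\le s+H\}.$$

In [14] Σ is a regular simplex, and then so is the base of this set. We keep the name for general Σ. The *variation* of a union of standard simplexes is the difference in level between its highest and lowest points.

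A closed, non-empty, proper subset 𝒜 of ℝⁿ⁺¹ is *admissible* if 𝒜 + ∇ ⊂ 𝒜. Equivalently, 𝒜 is the epigraph of a function f: ℝⁿ → ℝ with

$$f(y)-f(z)\le\|y-z\|\quad\text{for all }y,z.$$

Let K ⊂ ℝⁿ be compact and non-empty, and let f\* = min_K f. The *minimal points* are the points (y, f\*) with y ∈ K and f(y) = f\*. A *test* asks whether a chosen point belongs to 𝒜.

**The problem.** Enclose the minimal points in a union of standard simplexes of variation at most ε, using few tests and little memory.

As in ordinary bisection, we suppose that an interval containing f\* is known. One evaluation of f supplies such an interval. After affine changes of coordinates in ℝⁿ and in ℝ we may then assume that

$$K\subset[0,1]^n,\qquad \|w\|\le|w|_\infty,\qquad 0<f^*\le1. \tag{2.1}$$

Memory means the number of bits in the working state of the algorithm. Simplexes are written one at a time to an output which is never read.

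We assume that we can decide whether a dyadic box meets K. This does not involve 𝒜 and is not charged. For a fixed rational polytope it takes a bounded number of linear comparisons. Each of Wood's standard domains is such a polytope in suitable coordinates.

## 3. Higher dimensions: The algorithm

**Definition 3.1.** A *search tree* is a finite rooted tree in which each node has at most two children, taken in a fixed order. Each node v has a key κ(v) ∈ ℝ ∪ {∞}, no smaller than the key of its parent.

A node is *open at level t* if κ(v) ≤ t. A *probe* asks whether a given node is open at a given level. For a set Q of nodes, c_Q(t) is the number of its nodes which are open at t. For the whole tree we write c(t).

Fix an integer i ≥ 1, and put h = 2⁻ⁱ and ε = 8h. Starting from [0,1]ⁿ, halve closed boxes in each coordinate in turn, down to depth ni. The boxes of depth ni are called *leaves*.

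A box v of depth d has *generation* j = ⌊d/n⌋. Its ancestor at depth nj, possibly v itself, is a cube of side 2⁻ʲ. If z is the centre of that cube, set

$$\kappa(v)=\begin{cases}f(z)-2^{-j-1},&\text{if }v\text{ meets }K,\\ \infty,&\text{otherwise.}\end{cases}$$

A cube of generation j and a subcube of generation j+1 have centres at distance 2^{-j-2} in the maximum norm. By (2.1), keys therefore do not decrease down the tree. Also by (2.1), if v meets K then

$$\kappa(v)\le f(y)\le\kappa(v)+2^{-j}\qquad(y\in v). \tag{3.1}$$

A probe costs at most one test, at the point (z, t + 2^{-j-1}). We name a box by its path from the root, so parents, children and common ancestors are found without probes.

**Definition 3.2.** A level t is *j-accurate* if t < f\* ≤ t + 2·2⁻ʲ. For such a level, take the cubes of generation j which are open at t + 4·2⁻ʲ. To each, with centre z, assign the standard simplex with apex (z, t − 4·2⁻ʲ) and height 8·2⁻ʲ. The union of these simplexes is the *bracket* I_j(t).

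An i-accurate level is j-accurate for every j ≤ i. So the whole task is to find one number.

**Algorithm 3.1.** Given 𝒜, K and integers i, k ≥ 1:

*Initial step:* Put S = ⌈(i+1)^{1/k}⌉ and B = S^k. Use the levels −1 + ah, for a = 0, 1, …, 2^{S^k}.

*Iterative step:* Regard each leaf as carrying a *tail*, a path of 28^k B further nodes with the key of the leaf. In this tree, use Proposition 4.2 to find a level t with

$$c(t)\le28^kB,\qquad c(t+h)\ge B.$$

*Stopping rule:* Examine the first B nodes open at t + h, in depth-first order. If a leaf is among them, stop. Otherwise double B and repeat the iterative step.

*Outcome:* The level t is i-accurate. Write out the simplexes of I₀(t), …, I_i(t), each labelled with its generation.

The tails are not stored. A tail node is named by its leaf and its position in the tail.

## 4. The iterative step

This section uses no geometry. It applies to any search tree in which parents and children can be computed from the names of nodes.

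### 4.1. Pieces

A *piece* is a connected set of nodes. Its node nearest the root is its *top*. To *cut* a piece at a node w other than its top is to separate w and its descendants in the piece from the rest. Both parts are pieces. A partition obtained by repeated cutting is recorded by the list of cut nodes.

The nodes of a piece which are open at a given level, if there are any, form a connected set containing the top. We enumerate them in depth-first order, parents before children. This requires the current name, a counter and the list of cut nodes.

Only the top and the children of open nodes are probed. Hence at most 2q probes either produce the first q open nodes or show that there are fewer than q.

**Proposition 4.1.** *Let x be a positive integer and Q a piece with c_Q(t) ≥ 4x. With at most 8x probes, and a bounded number of names and counters, Q can be cut into two pieces each having at least x nodes open at t.*

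**Proof.** Enumerate the first 4x open nodes u₁, …, u_{4x}, remembering only u_x, u_{2x} and u_{3x}. The members of this list which lie in any one subtree are consecutive.

The lowest common ancestor of u_{2x} and u_{3x} lies in Q and is open, so it is u_p for some p ≤ 2x. Comparing its name with that of u_x tells us whether p > x.

If p > x, cut at u_p. The lower part contains u_{2x}, …, u_{3x}, and the upper part contains u₁, …, u_x.

If p ≤ x, then u_{2x} lies in the subtree of the first child of u_p, and u_{3x} in that of the second. The first child is therefore u_{p+1}, and we cut there. The lower part contains u_{x+1}, …, u_{2x}, and the upper part contains u_{3x}, …, u_{4x}. □

We call this operation *splitting Q at level t*.

### 4.2. Selection of a level

**Proposition 4.2.** *Let S ≥ 2 and k ≥ 0 be integers, let B be a positive multiple of S^k, and put m = 2^{S^k}. Let Q be a piece, and let t₀ < ⋯ < t_m be equally spaced levels with*

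$$c_Q(t_0)<B\le c_Q(t_m).$$

*A deterministic procedure finds an index a < m such that*

$$c_Q(t_a)\le28^kB,\qquad c_Q(t_{a+1})\ge B. \tag{4.1}$$

*It makes at most (7·72^k − 5)B probes. Apart from the description of Q, it stores O(kS + 1) names, levels and counters.*

**Proof.** We use induction on k. If k = 0 then m = 2. With 2B probes we decide whether c_Q(t₁) < B. We return a = 1 if so, and a = 0 otherwise.

Let k ≥ 1 and x = B/S. Call a piece P *heavy at t* if c_P(t) ≥ 4x.

Form a tree of intervals with root [t₀, t_m]. An interval at depth less than S is divided into 2^{S^{k−1}} equal parts, its children. The intervals at depth S are then the intervals [t_a, t_{a+1}]. An interval at depth S or more has one child, a copy of itself. To *go up* is to pass to the parent, or to stay in place at the root.

*The procedure.* We maintain a node σ = [p, q] of the interval tree and a partition of Q into pieces. Each piece carries a level, its *mark*. At first σ is the root, and Q is the only piece, with mark t₀. When a piece is split, both parts inherit its mark. To *raise* a mark to t is to replace it by the larger of itself and t.

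In one *move* we choose three pieces with the lowest marks, or all the pieces if there are fewer than three. We then apply the first of the following rules which fits.

(a) If some chosen piece is heavy at p, split one such piece at level p, and go up.

(b) If no chosen piece is heavy at q, raise the marks of the chosen pieces to q, and go up.

(c) Otherwise, apply the procedure for k − 1 to each chosen piece which is heavy at q. Use 4x in place of B, and the endpoints of the children of σ as levels. Each call returns a child of σ. Let σ′ = [p′, q′] be the lowest child returned, and let P be a piece which returned it. Raise the marks of all the chosen pieces to p′, then split P at level q′, and pass to σ′.

If σ has depth S or more, no calls are made in (c). In that case σ′ is the only child, and P is any chosen piece heavy at q. Cuts made within a call are discarded when it returns.

The calls in (c) satisfy the hypotheses: 4x is a multiple of S^{k−1}, and the piece is heavy at q but not at p. By (4.1), P is heavy at q′, so it can be split there.

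After 6S moves we return as t_a the smaller of t_{m−1} and the lowest mark.

*The first inequality in (4.1).* We claim that every piece R with mark t > t₀ satisfies

$$c_R(t)\le28^{k-1}\cdot4x. \tag{4.2}$$

Splitting and rule (b) clearly preserve this. In rule (c), a chosen piece for which no call was made is not heavy at p′. A piece for which a call was made satisfies (4.2) at the left end of the child it returned, and hence at p′. This proves the claim.

There are at most 6S + 1 ≤ 7S pieces. If t_a > t₀, summing (4.2) gives c_Q(t_a) ≤ 28^k B. If t_a = t₀, the inequality holds by hypothesis.

*The second inequality in (4.1).* Let τ be the highest of the given levels with c_Q(τ) < B, so τ ≤ t_{m−1}. Call a piece *pending* if its mark is below τ. It suffices to show that no piece is pending after 6S moves, for then t_a ≥ τ. Once no piece is pending, none can become so.

We may assume that τ > t₀. The intervals having τ in their interior form a path starting at the root. Let σ\* be its last node, which has depth at most S − 1. Define

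$$\Phi=\sum_{R}\max\Big\{\frac{c_R(\tau)}{x}-1,\ 0\Big\},\qquad \Psi=4\Phi+A+2D.$$

Here the sum is over the current pieces, A is the number of pending pieces, and D is the distance from σ to σ\* in the interval tree. Always Ψ ≥ 0. Initially

$$\Psi\le4(S-1)+1+2(S-1)<6S.$$

Counts add when a piece is split, so Φ never increases. A move increases each of A and D by at most 1.

Consider a move after which some piece is still pending. It lowers Ψ by at least 1 if it is of any of the following three kinds.

1. *It splits a piece at a level at most τ.* Both parts have at least x nodes open at τ, so Φ falls by 1. The change in Ψ is at most −4 + 1 + 2 = −1.

2. *It raises the chosen marks to a level at least τ.* Afterwards neither the chosen pieces nor their parts are pending, so some unchosen piece is. As the lowest marks were chosen, there were three chosen pieces and all were pending. Thus A falls by 3, and the change in Ψ is at most −3 + 2 = −1.

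3. *It lowers D.* The change in Ψ is at most 1 − 2 = −1.

Every move is of one of these kinds:

- Under (a), the move is of kind 1 if p ≤ τ. Otherwise σ is off the path to σ\*, and going up lowers D.
- Under (b), it is of kind 2 if q ≥ τ. Otherwise σ is again off the path, and going up lowers D.
- Under (c), it is of kind 1 if q′ ≤ τ, and of kind 2 if p′ ≥ τ. Otherwise σ′ is on the path, and passing to it lowers D.

If a piece were pending after 6S moves, we would have Ψ < 0. This proves (4.1).

*The cost.* A move decides heaviness at most six times and splits at most once, using at most 56x probes. It also makes at most three calls. Writing W = 7·72^{k−1} − 5, the total number of probes is at most

$$6S(56x+12Wx)=(336+72W)B\le(7\cdot72^k-5)B.$$

The procedure stores at most 6S cut nodes, 6S + 1 marks, and a bounded number of other names, levels and counters. Its calls are made one at a time, so the storage bound follows by induction. □

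## 5. Convergence results

We first check that accurate levels give brackets of the required kind.

**Lemma 5.1.** *For each j ≥ 0 let t_j be any j-accurate level, and put I_j = I_j(t_j). Then I_j has variation 8·2⁻ʲ, the brackets are nested, and their intersection is the set of minimal points.*

**Proof.** Write g = 2⁻ʲ, t = t_j and t′ = t_{j+1}.

Let (y, f\*) be minimal. A cube of generation j containing y has key at most f\* by (3.1), so it contributes a simplex to I_j. If z is its centre, then

$$t-4g+\|y-z\|\le t<f^*\le t+4g.$$

So (y, f\*) ∈ I_j. In particular I_j is non-empty, and its variation is 8g.

Accuracy of the two levels gives t − g < t′ < t + 2g. Consider a cube contributing to I_{j+1}, with centre z′. It is open at t′ + 2g ≤ t + 4g. Its ancestor cube of generation j, with centre z, therefore contributes to I_j. The top of the smaller simplex is no higher than that of the larger, and its apex satisfies

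$$t'-2g\ge t-3g\ge t-4g+\|z'-z\|.$$

By the triangle inequality the smaller simplex lies in the larger. Hence I_{j+1} ⊂ I_j.

Finally let (y, s) ∈ I_j, and let z be the centre of a cube whose simplex contains it. Then |s − f\*| ≤ 8g and ‖y − z‖ ≤ 8g. The point z is within g/2 of K in the maximum norm, and

$$f(y)\le f(z)+8g\le f^*+13g.$$

If this holds for all j, then y ∈ K and s = f(y) = f\*. □

Let N_i be the number of boxes v of depth at most ni with κ(v) ≤ f\* + 4·2⁻ʲ, where j is the generation of v. The next estimate is of the type proved in [1].

**Lemma 5.2.** *If K is a convex body and ε = 8·2⁻ⁱ, then N_i ≤ 2·84ⁿ J(ε)/vol K.*

**Proof.** Each counted box lies in a counted cube of its own generation, and each cube accounts for fewer than 2ⁿ boxes.

In a counted cube of generation j ≤ i choose a point y ∈ K. By (3.1), f(y) − f\* ≤ 5·2⁻ʲ. The set y + 2⁻ʲ(K − y) has volume 2^{-jn} vol K. It lies in K and in the concentric cube of three times the side. On this set f − f\* + ε ≤ 14·2⁻ʲ.

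Almost every point lies in at most 3ⁿ of the enlarged cubes. So the number of counted cubes of generation j is at most

$$\frac{3^n\,2^{jn}}{\operatorname{vol}K}\ \operatorname{vol}\{y\in K:\ f(y)-f^*+\varepsilon\le14\cdot2^{-j}\}.$$

For r > 0, the sum of 2^{jn} over those j with r ≤ 14·2⁻ʲ is at most 2(14/r)ⁿ. Summing over j gives the result. □

We can now prove the main theorem.

**Theorem 5.1.** *Let 𝒜 be admissible and K compact and non-empty, under the conventions of Section 2. Let i, k ≥ 1 and ε = 8·2⁻ⁱ. Then Algorithm 3.1 stops, and the following hold.*

1. *It writes out brackets I₀ ⊃ ⋯ ⊃ I_i, each a finite union of standard simplexes containing all minimal points. The variation halves from each bracket to the next, and that of I_i is ε.*
2. *The final brackets for i = 1, 2, … are nested, and their intersection is exactly the set of minimal points.*
3. *It makes at most 15·144^k N_i membership tests. If K is a convex body, this is at most*
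$$\frac{30\cdot144^k\cdot84^n}{\operatorname{vol}K}\,J(\varepsilon).$$
4. *It stores O(k i^{1/k}) names, levels and counters, occupying O(k 2^k n i^{1+1/k}) bits. The implied constants are absolute.*

**Proof.** Write N = N_i. By (3.1), the boxes on a path from the root to a leaf containing a minimiser all have keys at most f\*. Hence N ≥ i + 1. Note also that S ≥ 2 and

$$i+1\le S^k\le2^k(i+1).$$

We check the hypotheses of Proposition 4.2. By (2.1) and (3.1) the root has key greater than −1, so no node is open at the lowest level. The highest level is at least −1 + 2^{i+1}h = 1 ≥ f\*. There a leaf and its tail are open, which gives at least B open nodes.

Let t be the level found in any iterative step. A leaf and its tail together have more than 28^k B nodes, so no leaf is open at t. Hence t < f\*, and at most N boxes are open at t + h.

If B > N, the first B nodes open at t + h must include a tail node. They then include its leaf, and the algorithm stops. So every value of B used is at most max{S^k, 2N} ≤ 2^k N.

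On stopping, some leaf is open at t + h. This leaf meets K, so f\* ≤ t + 2h by (3.1). Thus t is i-accurate, and (1) and (2) follow from Lemma 5.1.

An iterative step together with the stopping rule takes at most 7·72^k B probes. The values of B sum to at most 2^{k+1}N, so the search takes at most 14·144^k N probes.

To write out the brackets, make one depth-first traversal of the boxes, probing those of generation j at level t + 4·2⁻ʲ. The boxes which pass form a set closed under taking parents, and all are counted by N. So at most 2N + 1 further probes are needed. With Lemma 5.2 this gives (3).

Since N < 2^{ni+1}, a name or counter occupies O(ni + k) bits. A level occupies O(2^k i) bits. Proposition 4.2 stores O(kS) such items, and the rest of the algorithm stores a bounded number. As S = O(i^{1/k}), (4) follows. □

Taking k = ⌈1/δ⌉ gives the statement in the introduction. The leaf found by the stopping rule meets K, and f ≤ f\* + 2h throughout it, so it also locates an approximate minimiser.

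## 6. Lower bounds

We now show that little can be saved in either resource. We consider deterministic algorithms which, for every admissible region satisfying (2.1), return a bracket of variation at most ε containing the minimal points. They may use exact evaluations of f as well as tests.

The first bound is that of Zhao [16], whose argument we adapt to the cone ∇. The condition ε < f\* excludes only the case in which (2.1) already supplies the lower estimate for f\*.

**Proposition 6.1.** *Suppose that f(z) − f(y) ≤ λ‖z − y‖ for all y and z, where 0 ≤ λ < 1, and that ε < f\*. On this region, any such algorithm makes tests or evaluations over at least (1−λ)ⁿ J(ε)/vol Σ distinct points of ℝⁿ.*

**Proof.** For each point z used, put r_z = f(z) − f\* + ε. Suppose that some y ∈ K has ‖z − y‖ > r_z for every such z. For small θ > 0, the function

$$\min\{f,\ f^*-\varepsilon-\theta+\|\cdot-y\|\}$$

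defines an admissible region satisfying (2.1), and agrees with f at every z used. The algorithm returns the same bracket for both regions. This is impossible, because their minimal levels differ by more than ε.

So the sets {y : ‖z − y‖ ≤ r_z} cover K. Those with r_z ≤ 0 have no volume. Each of the others has volume r_zⁿ vol Σ, and on it f − f\* + ε ≥ (1−λ)r_z. Each therefore contributes at most (1−λ)⁻ⁿ vol Σ to J(ε). □

**Proposition 6.2.** *If K has positive volume, any such algorithm needs at least n log₂(1/ε) − O(1) bits of memory on the region f ≡ 1, as ε → 0.*

**Proof.** By Proposition 6.1 it uses at least ε⁻ⁿ vol K/vol Σ distinct points. The next point is determined by the working state, so there are at least that many states. □

## 7. Examples

In both examples K = [0,1]ⁿ, and n, Σ and δ are fixed.

**Example 1.** Let f ≡ 1. Every point of K × {1} is minimal, so a bracket of variation ε needs at least ε⁻ⁿ/vol Σ standard simplexes. A method which holds its bracket as a list must store that many. Algorithm 3.1 makes O(ε⁻ⁿ) tests, which is optimal, and uses O(log^{1+δ}(1/ε)) bits.

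**Example 2.** Here each of the usual search orders loses in one resource. Let i be large and even, and put η = 2^{-i/2}. Let Z consist of about η^{-n/2} points of K with first coordinate at least 3/4. Define

$$f(y)=1+\min\Big\{\eta,\ \tfrac12\min_{z\in Z}\|y-z\|\Big\}.$$

Then (η + ε)⁻ⁿ ≤ J(ε) ≤ η⁻ⁿ + O(i|Z|), so J(ε) has order ε^{-n/2}. Every cube of side 4η has key at most 1 − η.

- Breadth-first search holds all these cubes at once, and so stores order ε^{-n/2} boxes.
- Bisection on the level, with a fresh search each time, tries the levels 1 − 2⁻ʲ. It visits all these cubes whenever j ≥ i/2, and so makes at least order ε^{-n/2} log(1/ε) tests.
- A single depth-first search in the fixed order, pruning against the best value so far, first exhausts the half y₁ ≤ 1/2. There f is constant, and order ε⁻ⁿ tests are spent.

Algorithm 3.1 makes O(ε^{-n/2}) tests and stores O(log^δ(1/ε)) boxes.

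## 8. Discussion

The formulation by cones, and the brackets made of simplexes, are Wood's [14]. Accelerations of his algorithm, and its place within branch and bound, were studied by Zhang, Wood and Baritompa [15]. Subdivision into cubes goes back at least to Galperin [6], and its cost was analysed by Perevozchikov [13] and Munos [12]. The integral J appears for n = 1 in Hansen, Jaumard and Lu [8]. Upper bounds in all dimensions are in [1, 3], and the matching lower bound is in [16]. The algorithms of [1, 3] keep a record which grows with the number of evaluations.

Search in small memory has its own literature. Iterative deepening [11] loses only a constant factor when successive searches grow geometrically, and in that case our theorem adds nothing to it. For general trees, Helmert et al. [9] lose a factor logarithmic in the range of the keys. Proposition 4.2 removes that factor, at the price of storing a few more nodes.

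Karp, Saks and Wigderson [10] find the Nth smallest key of a search tree in small space with N exp(O(√log N)) steps. Borst et al. [2] reduce this to O(N log³ N) by randomisation, and prove a superlinear lower bound. Their model asks for the exact key and charges for movement through the tree. We select approximately, from a finite grid of levels, and return to stored nodes without charge. Their lower bound therefore does not apply here.

Three earlier ideas lie behind Section 4. Treating groups of nodes as units is central to Frederickson's selection algorithm [5]. A bisection which may retreat, analysed by its distance from the target, was used against noisy answers by Feige et al. [4]. Gao et al. [7] showed that the least of r numbers of L bits can be found with O(r + L) questions, each about one number. In our setting the items compared are pieces which are created as the search proceeds, and the function Ψ accounts for their creation together with the retreats.

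The result has limits. The tolerance must be given in advance, and the tests are sequential, whereas the evaluations in one of Wood's iterations can be made in parallel. The constants are exponential in n and in 1/δ, and we have not tried to reduce them. We do not know whether O(J(ε)) tests can be achieved with O(log(1/ε)) bits, that is, with a bounded number of stored points.

## References

[1] F. Bachoc, T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *Advances in Neural Information Processing Systems* 34 (2021); arXiv:2102.01977.

[2] S. Borst, D. Dadush, S. Huiberts and D. Kashaev, "A nearly optimal randomized algorithm for explorable heap selection," *Integer Programming and Combinatorial Optimization* (2023).

[3] C. Bouttier, T. Cesari, M. Ducoffe and S. Gerchinovitz, "Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization," arXiv:2002.02390 (2020).

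[4] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing* 23 (1994) 1001–1018.

[5] G.N. Frederickson, "An optimal algorithm for selection in a min-heap," *Information and Computation* 104 (1993) 197–214.

[6] E.A. Galperin, "The cubic algorithm," *Journal of Mathematical Analysis and Applications* 112 (1985) 635–640.

[7] F. Gao, L.J. Guibas, D.G. Kirkpatrick, W.T. Laaser and J. Saxe, "Finding extrema with unary predicates," *Algorithmica* 9 (1993) 591–600.

[8] P. Hansen, B. Jaumard and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research* 16 (1991) 334–350.

[9] M. Helmert, T. Lattimore, L.H.S. Lelis, L. Orseau and N.R. Sturtevant, "Iterative budgeted exponential search," *International Joint Conference on Artificial Intelligence* (2019).

[10] R.M. Karp, M. Saks and A. Wigderson, "On a search problem related to branch-and-bound procedures," *27th Symposium on Foundations of Computer Science* (1986) 19–28.

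[11] R.E. Korf, "Depth-first iterative-deepening: An optimal admissible tree search," *Artificial Intelligence* 27 (1985) 97–109.

[12] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," *Advances in Neural Information Processing Systems* 24 (2011).

[13] A.G. Perevozchikov, "The complexity of the computation of the global extremum in a class of multi-extremum problems," *USSR Computational Mathematics and Mathematical Physics* 30 (1990) 28–33.

[14] G.R. Wood, "The bisection method in higher dimensions," *Mathematical Programming* 55 (1992) 319–337.

[15] B. Zhang, G.R. Wood and W.P. Baritompa, "Multidimensional bisection: The performance and the context," *Journal of Global Optimization* 3 (1993) 337–358.

[16] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986 (2026).
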